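# COMPOSITION OF "B.M.W." PROGRAMS AND DECOMPOSITION OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Summary :**

We ask when a program of the $n$-step BMW scheme can be replaced by a pipeline of programs with fewer steps. To a non-constant polynomial $p$ with natural coefficients we attach its ruler, the function which moves the $j$th atom of a flat list to rank $p(j)$. We prove that a pipeline of programs with at most $n$ steps computes this ruler on all long lists iff $p$ is a composition of polynomials of degree at most $n$. The hierarchy therefore remains strict after closure under composition. For $n\ge2$ we also characterize the output lengths on flat lists, and find that no new length function appears at a composite $n$. Finally, among pipelines defined on all flat lists, equivalence on these lists is decidable for one-step programs and undecidable for two-step programs.

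## 1. INTRODUCTION

SUMMERS' method and its extensions [6,7,13] turn examples into recurrence relations. JOUANNAUD and KODRATOFF [6] characterize the functions obtained by one step of the BOYER-MOORE-WEGBREIT (BMW) algorithm. They end by comparing the functions obtained in $n$ steps with polynomials.

Polynomials can be composed, and the ways in which they decompose have been understood since RITT [11]. It is natural to ask the same of the programs. Can a function which needs $n$ steps be synthesized in several parts, each needing fewer? To our knowledge this question has not been considered.

The closest results concern polyregular string functions [1] and their comparison-free subclass [9]. There, loops nested to any depth are obtained by composing functions of linear growth with a single kind of squaring function. We show that BMW programs have no such basis. For a natural family of functions, the obstruction is exactly the indecomposability of a polynomial (Theorem 1). Growth does not explain this, since two-step pipelines already produce every length given by a polynomial with natural coefficients (Theorem 2). We then examine how many examples identify a pipeline (Theorem 3).

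The scheme $n$ is only described in words in [6], so we have to formalize it. Our impossibility and decidability results allow copying and interacting accumulators. Our constructions need neither.

## 2. PROGRAMS AND PIPELINES

Consider the function given by the examples

$$(A)\to(A),\qquad (A\ B)\to(A\ B\ \mathrm{nil}\ \mathrm{nil}),\qquad (A\ B\ C)\to(A\ B\ \mathrm{nil}\ \mathrm{nil}\ C\ \mathrm{nil}\ \mathrm{nil}\ \mathrm{nil}\ \mathrm{nil}).$$

It moves rank $j$ to rank $j^2$, and takes two steps. Two such programs in succession can move $j$ to $j^4$, or to $j^4+j^2$. One four-step program moves $j$ to $j^4+j$. We shall see that no number of three-step programs can do so.

### 2.1. Notations and definitions

A *reduction* is a composition of car and cdr. In $uv$ the factor $v$ is applied first, $|u|$ is the length of $u$, and $I$ is the identity. The elements of a list $L$ are $L_0,L_1,\dots$ We write $\bar a$ for the list of $a$ nils. The inputs are the flat lists
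$$x_k=(A_0\ \dots\ A_{k-1})$$
of distinct non-nil atoms. They form the simplest ascending linear domain of [6]. Intermediate values may be arbitrary cons-trees.

**Definition :** Let $p\in\mathbb N[X]$ be non-constant. Its *ruler* $R_p$ maps a list $L$ of length $k$ to the list of length $p(k)$ which has $L_j$ at rank $p(j)$ and nil elsewhere. Clearly $R_q\circ R_p=R_{q\circ p}$.

*Definable* means first-order definable in $(\mathbb N,+,<)$. In this theory quantifiers can be effectively eliminated in favour of linear inequalities and congruences (see [4]). We use two standard consequences.

- A definable function is affine on each of finitely many definable pieces.
- For a definable family of subsets of $\mathbb N$, there is an $M$ such that each member is a union of boundedly many arithmetic progressions of difference $M$.

A function is *piecewise of degree $n$* if it agrees with a rational polynomial of degree at most $n$ on each of finitely many definable pieces. Sums and substitutions of definable functions preserve this property.

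**Definition :** $\mathcal A_0=\mathcal A_1$ is the class of definable functions. For $n\ge2$, $\mathcal A_n$ is the class generated under composition by the constants, the projections and
$$a+b,\quad a\mathbin{\dot-}b=\max(a-b,0),\quad ab,\quad \lfloor a/D\rfloor\ (D\ge1\text{ constant}),\quad \lfloor a^{1/\delta}\rfloor\ (2\le\delta\le n).$$

Each $\mathcal A_n$ contains the definable functions and allows definitions by cases on inequalities.

### 2.2. The program scheme $n$

An *expression* is built with cons from nil, tree variables $z$, and *terminals* $w(x)$, where $w$ is a reduction and $x$ a pointer variable. Fix a reduction $e\ne I$.

**Definition :** A *0-step sequence* is a constant sequence of expressions. For $n\ge1$, consider a recurrence
$$f_{j+1}(\vec x,\vec z)=h_j\big(\vec x,\vec z,\ f_j(c\,\vec x,\ \vec g_j(\vec x,\vec z))\big).\tag{1}$$
Here $f_0$ is any expression, and $c$ applies to each pointer a fixed power $e^r$, where $r\ge0$ is the *speed* of that pointer. The sequence $h_j(\vec x,\vec z,z_*)$ and each component $g^a_j$ of $\vec g_j$ are $(n-1)$-step sequences. An *$n$-step sequence* is obtained from such an $(f_j)$ by renaming or identifying variables, and replacing some tree variables by nil.

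By induction, every $(n-1)$-step sequence is an $n$-step sequence.

**Program scheme 0 :** one expression whose only variable is a pointer $x$.

**Program scheme $n$ :** a power $b=e^q$ with $q\ge1$, a right factor $\pi$ of a power of $b$, and an $n$-step sequence $(t_j)$ whose only variable is $x$. The value on $y$ is $t_\kappa(y)$, where $\kappa$ is the unique integer for which $\pi b^\kappa(y)$ is an atom. It is undefined if there is no such $\kappa$, or if a terminal of $t_\kappa$ is undefined on $y$.

For $n=0,1$ these schemes contain those of [6].

**Definition :** A *pipeline* is a finite composition of programs, called its *stages*, each with its own $e$. It has *type* $(n_1,\dots,n_m)$ if it applies programs with $n_1,\dots,n_m$ steps in this order, with any number of 0-step and one-step programs before, between and after them.

### 2.3. Fragments as graphs

We represent the fragment $t_\kappa$ by an acyclic graph $G_\kappa$. Its vertices are cons vertices, leaves, and *links*. A link has one successor and has the same value as that successor.

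For a 0-step sequence the graph is the expression itself. Otherwise, unfolding (1) gives *blocks*, namely the graphs of $f_0$ and of $h_j,g_j^a$ for $j<\kappa$. We call $j$ the *index* of the block, and $f$, $h$ or $g^a$ its *kind*. The blocks are joined as follows.

- In $h_j$, the variable $z_*$ becomes a link to the root of $h_{j-1}$, or of $f_0$ if $j=0$.
- The variable $z_a$ becomes a link to the root of $g^a_0$ when it occurs in $f_0$, and to the root of $g^a_{j+1}$ when it occurs in a block of index $j$. If that block does not exist, $z_a$ stays a leaf.
- A pointer of speed $r$ is advanced by $e^{r(\kappa-1-j)}$ in the blocks of index $j$, and by $e^{r\kappa}$ in $f_0$.

The root is that of $h_{\kappa-1}$, or of $f_0$ if $\kappa=0$. The final renaming is then applied to the leaves. Every terminal now has the form $we^s(x)$, with $w$ in a fixed finite set.

Let $d\ne I$ be a reduction. A *$d$-walk* follows links, and at cons vertices applies the letters of $d$ cyclically, until it reaches a leaf. A *state* is a vertex together with a *phase*, the current position in $d$. The *cost* of a portion of the walk is the number of letters applied.

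**Lemma 1 :** Fix an $n$-step sequence and $d$.

(a) The vertices of $G_\kappa$ can be named by integer vectors so that the root, the edges, the nature of each vertex and the exponents $s$ are definable, with $\kappa$ as an argument.

(b) The relation "the $d$-walk from $\sigma$ passes through $\sigma'$" is definable. The cost from $\sigma$ to $\sigma'$ is piecewise of degree $n$ in $(\kappa,\sigma,\sigma')$.

(c) The last state of cost at most $i$ on the $d$-walk from $\sigma$ is an $\mathcal A_n$ function of $(\kappa,\sigma,i)$.

**Proof :** For $n=0$ the graph is fixed. Let $n\ge1$. Name a vertex by the kind and index of its block and by its name in that block. Then (a) follows by induction.

(b) A walk meets $h$-blocks of decreasing indices, then possibly $f_0$, then $g$-blocks of increasing indices. Suppose it enters a block of index $j$ at its root. By induction, the variable and phase with which it leaves, if it does, are definable in $j$, and the cost of the crossing is piecewise of degree $n-1$.

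Hence there are $J,M$ such that, for $j\ge J$, the triple
$$(\text{kind},\ \text{entry phase},\ j\bmod M)$$
determines the exit variable, the exit phase, and a polynomial in $j$ giving the cost. In particular it determines the next triple. There are finitely many triples. So there is a multiple $K$ of $M$ such that, along consecutive $h$-blocks or consecutive $g$-blocks of index at least $J$, the triples have period $K$ after the first $K$ blocks.

Call a *cycle* a crossing of $K$ such blocks which returns to its initial triple. A cycle starting at index $j$ costs $\lambda(j)$, where $\lambda$ has degree at most $n-1$ and depends only on the triple. Choose $S$ of degree at most $n$ with $S(X\pm K)-S(X)=\lambda(X)$, the sign being that of the motion. A series of $t$ cycles then leads to index $j\pm Kt$ at cost
$$S(j\pm Kt)-S(j).\tag{2}$$
The series exists iff the triple starts a cycle and both end indices lie in $[J,\kappa-1]$. This condition is definable.

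Every portion of a walk splits into boundedly many pieces, joined by links, each lying in one block or forming a series of cycles. Quantifying over their end points defines the relation in (b). The lexicographically least choice of end points is a definable function. Adding the costs of the pieces, given by induction and by (2), proves the second assertion.

(c) For $n=1$ the cost is definable, and (c) follows. Let $n\ge2$. Split the whole walk as above and find the first piece which ends at a cost greater than $i$. If there is none, the answer is the end of the walk. If this piece lies in one block, use induction.

Otherwise it is a series, entered at index $j$ with a remaining budget $i'$. Put $\mu=S(j)+i'$. We need the cycle number $t$ of this series for which
$$S(j\pm Kt)\le\mu<S(j\pm K(t+1)).\tag{3}$$
Thus $S$ is non-constant, and $S(\xi)=\mu$ for some real $\xi\ge0$ within $K$ of $j\pm Kt$. If $\gamma X^\delta$ is the leading term of $S$, then $\xi=|\mu/\gamma|^{1/\delta}+O(1)$, with a constant depending only on $S$. One integer root of order $\delta\le n$ therefore gives boundedly many candidates for $t$, and (3) selects the right one. This cycle consists of $K$ blocks, to which induction applies. ∎

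### 2.4. The programming technique

A tuple of *registers* is stored as a tree of fixed shape. A 0-step program can copy and rearrange registers, introduce constants, and apply cons, car and cdr to registers. To operate on one register $L$, it is therefore enough to have a program mapping $(T\,.\,L)$ to $(T\,.\,L')$, where $T$ holds the others.

We always take $e=\mathrm{cdr}$ and a pointer $x'$ of speed 0. For a second pointer $x$, we write $E=\mathrm{cadr}(x)$.

**Concatenation.** Take $\pi=b=\mathrm{cdr}$, $x$ of speed 1, $h=\mathrm{cons}(E,z_*)$ and $f_0=\mathrm{car}(x')$. This maps $(L'\ T\ L_0\ L_1\dots)$ to $(T\,.\,LL')$.

**Indexing.** Take $\pi=b=\mathrm{cdr}^2$, $x$ of speed 1, $h=z_*$ and $f_0=\mathrm{cons}(\mathrm{car}(x'),E)$. This replaces a list of length $2\kappa+1$ by its middle element. Let $L$ have length $\ell$, and apply the program to the concatenation of $\bar\ell$, $L$ and $\overline{2a+1}$. The result, written $L[a]$, is $L_a$ if $a<\ell$ and nil otherwise.

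**Accumulation.** Take $\pi=\mathrm{cdr}$, $b=\mathrm{cdr}^q$, $x$ of speed $q$, $h=z_*$ and $f_0=\mathrm{cons}(\mathrm{car}(x'),z)$, and finally replace $z$ by nil. A list $L$ of length $q\kappa$ becomes
$$g_0(g_1(\cdots g_{\kappa-1}(\mathrm{nil})\cdots)),$$
where $E$ denotes $L_{q(\kappa-1-j)}$ in $g_j$.

Write $a^iz$ for $z$ preceded by $i$ copies of the element $a$, and put $\Delta P(X)=P(X+1)-P(X)$. If $P\in\mathbb N[X]$ has degree $n$ and $a$ is nil or $E$, then $a^{P(j)}z$ is an $n$-step sequence. Indeed, by induction we may use (1) with speed 0, $h=z_*$, $f_0=a^{P(0)}z$ and $g_j=a^{\Delta P(j)}z$.

In the table, $Q\in\mathbb N[X]$ is non-constant with $Q(0)=0$, so that $\Delta Q-1\in\mathbb N[X]$. Unless stated otherwise, $q=1$.

| Operation | $g_j$ | Steps | Result for $L$ of length $\ell$ |
|---|---|---|---|
| REV | $\mathrm{cons}(E,z)$ | 1 | $L$ reversed |
| LEN | $\mathrm{cons}(\mathrm{nil},z)$ | 1 | $\bar\ell$ |
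| THIN$_D$ ($q=D$, then REV) | $\mathrm{cons}(E,z)$ | 1 | $(L_0\ L_D\ L_{2D}\dots)$, if $D$ divides $\ell$ |
| COUNT | $\mathrm{cons}(\bar j,z)$ | 2 | $(\bar0\ \bar1\dots\overline{\ell-1})$ |
| RULE$_Q$ (REV first) | $\mathrm{cons}(E,\mathrm{nil}^{\Delta Q(j)-1}z)$ | $\deg Q$ | $R_Q(L)$ |
| FILL$_Q$ (REV first) | $E^{\Delta Q(j)}z$ | $\deg Q$ | $L_j$ at every rank in $[Q(j),Q(j+1))$ |

For COUNT, the sequence $\mathrm{cons}(\bar j,z)$ takes one step, with a second accumulator building $\bar j$.

**Remark :** These recursive programs use the recursive call and each accumulator once. Their speeds are at most $q$, and their terminals only select existing elements of the input list. The one-step programs among them thus satisfy Restrictions 1 to 7 of [6].

## 3. THE PIPELINES WHICH COMPUTE A RULER

**Theorem 1 :** Let $p\in\mathbb N[X]$ be non-constant, and let $m,n_1,\dots,n_m\ge1$. The following are equivalent.

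(i) $p=p_m\circ\dots\circ p_1$, with $p_i\in\mathbb Q[X]$ and $\deg p_i\le n_i$.

(ii) Some pipeline of type $(n_1,\dots,n_m)$ maps $x_k$ to $R_p(x_k)$ for all sufficiently large $k$.

(iii) Some pipeline of this type does so for infinitely many $k$.

Before the proof, we locate the atoms which a pipeline writes only once. Following distinct atoms through a computation is also the idea behind the pebble lower bounds of [2].

**Definition :** Let $u$ and $d\ne I$ be reductions. A *$(u,d)$-track* of a tree $T$ is a finite sequence $(ud^i(T))_{0\le i<N}$, whose entries may be undefined. A pair $(j,i)$ is *isolated* in the track if $A_j$ is the entry of rank $i$ and of no other rank.

**Lemma 2 :** Let $P$ be a pipeline whose successive stages have $\nu_1,\dots,\nu_l$ steps. Let $\mathcal D_l$ be the set of compositions $q_l\circ\dots\circ q_1\circ q_0$ of rational polynomials with $\deg q_0\le1$ and $\deg q_i\le\max(\nu_i,1)$.

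For all $u,d$ there is a constant $C$ with the following property. For every $k$ such that $P(x_k)$ is defined, and every $(u,d)$-track of a subtree of $P(x_k)$, the isolated pairs lie on at most $C$ curves $i=Q(j)$ with $Q\in\mathcal D_l$.

The curves may depend on $k$ and on the track.

**Proof :** We use induction on $l$.

Let $l=0$, so that $T$ is an atom or a tail of $x_k$. If $d$ contains car, only ranks 0 and 1 can be defined, and two constant polynomials suffice. If $d$ is a power of cdr, the pairs lie on a line $j=j_0+|d|i$.

Let $l\ge1$. Let $y$ be the input of the last stage and $G_\kappa$ the graph of its output. For a 0-step stage we take $e=\mathrm{cdr}$ and $s=0$ in every terminal. If $T$ is nil there is no pair. If $T$ is a subtree of $y$, use induction and $\mathcal D_{l-1}\subseteq\mathcal D_l$.

Otherwise $T$ is the value of a cons vertex $v_0$ reachable from the root. Take $N'\le N$ maximal such that the $d$-walk from $v_0$ meets cons vertices $v_0,\dots,v_{N'-1}$ at costs $0,|d|,\dots,(N'-1)|d|$.

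*Ranks $i\ge N'$.* If there are any, $d^{N'}(T)$ is undefined, nil, or a subtree of $y$. Only the last case gives pairs. These ranks then form a track of that subtree, in which isolated pairs remain isolated. Apply induction and add $N'$ to the polynomials.

*Ranks $i<N'$.* Follow $u$ from $v_i$. If the entry is an atom $A_j$, we must meet a terminal $we^s(x)$ after some right factor $u_1$ of $u=u_2u_1$. The entry is then $u^*e^s(y)$, where $u^*=u_2w$.

Whenever a terminal is met in this way, we say that $v_i$ *reads* $(u^*,s)$. Each vertex reads at most one pair, and $u^*$ ranges over a fixed finite set. Reading is definable, because $u$ is fixed and Lemma 1(b) lets us skip a chain of links definably.

Fix $u^*$, and let $W$ be the set of $s$ such that exactly one of $v_0,\dots,v_{N'-1}$ reads $(u^*,s)$. Two vertices reading the same pair give equal entries. So every isolated pair of rank less than $N'$ comes from some $u^*$ and some $s\in W$.

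The $v_i$ are the cons vertices met in the initial phase between $v_0$ and $v_{N'-1}$. By Lemma 1(b), the set $W$ and the vertex reading $s\in W$ are therefore definable, with parameters $\kappa,v_0,v_{N'-1}$. The rank of that vertex is its cost divided by $|d|$, so it is piecewise of degree $\nu_l$ in $s$ and the parameters.

Hence $W$ is a union of boundedly many progressions
$$s=s_0+Mt\quad(0\le t<N''),$$
on each of which the rank is a polynomial $q(t)$ of degree at most $\nu_l$. Neither $M$ nor the bound depends on the parameters.

The entries of ranks $q(0),\dots,q(N''-1)$ form a $(u^*,e^M)$-track of the subtree $e^{s_0}(y)$. These ranks are distinct. So if $(j,q(t))$ is isolated in the original track, $(j,t)$ is isolated in the new one. By induction $t=Q(j)$ for one of boundedly many $Q\in\mathcal D_{l-1}$, and $q\circ Q\in\mathcal D_l$. ∎

### First part of the proof : (iii) ⇒ (i)

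In the $(\mathrm{car},\mathrm{cdr})$-track formed by the elements of $R_p(x_k)$, the $k$ pairs $(j,p(j))$ are isolated. By Lemma 2, some $Q\in\mathcal D_l$ agrees with $p$ at $k/C$ points or more. The degree of $Q$ is at most $n_1\cdots n_m$, so for large $k$ we get $Q=p$. The inserted stages and $q_0$ contribute affine factors, which we absorb into their neighbours. This gives (i).

### Second part of the proof : (i) ⇒ (ii)

**First step.** We make the coefficients positive. By inserting pairs of sign changes between the factors, we may assume that every $p_i$ has a positive leading coefficient. For an integer $J$, put
$$a_0=J,\qquad a_i=p_i(a_{i-1}),\qquad P_i(X)=p_i(a_{i-1}+X)-a_i .$$
All the $a_i$ tend to infinity with $J$. Fix $J$ so large that every $P_i$ has non-negative coefficients. We have $P_i(0)=0$, and the $P_i$ compose to $p(J+X)-p(J)$.

**Second step.** We clear the denominators. Put $D_0=1$, and choose successively positive integers $D_i$ such that $Q_i(X)=D_iP_i(X/D_{i-1})$ lies in $\mathbb N[X]$. Then
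$$Q_m\circ\dots\circ Q_1(X)=D_m\big(p(J+X)-p(J)\big).$$

**Third step.** Let $k\ge J$. A 0-step program builds in one register the first $p(J)$ elements of $R_p(x_k)$, and puts $\mathrm{cdr}^J(x_k)$ in another. To the second register apply $\mathrm{RULE}_{Q_1},\dots,\mathrm{RULE}_{Q_m}$, then $\mathrm{THIN}_{D_m}$. The result has length $p(k)-p(J)$. It has $A_j$ at rank $p(j)-p(J)$ for $J\le j<k$, and nil elsewhere. Concatenating the two registers gives $R_p(x_k)$, by a pipeline of the required type.

Since (ii) implies (iii), the theorem is proved. ∎

To apply it we use a classical remark. Suppose $p=f\circ g$ with $\deg p=n$, $\deg g=s$ and $\deg(p-X^n)\le n-s$. Then $p$ is a polynomial in $X^s$. Indeed, we may take $g$ monic with $g(0)=0$, and then $g^{n/s}-X^n$ has degree at most $n-s$. If $g-X^s$ had degree $t>0$, this degree would be $n-s+t$. So $g=X^s$.

**Corollary 1 :** For every $n\ge2$, some $n$-step program is not equivalent to any pipeline of programs with fewer steps. In particular, no finite set of programs generates all programs by composition.

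**Proof :** By the remark, $X^n+X$ is indecomposable. If the $n$-step stage of $\mathrm{RULE}_{X^n+X}$ could be replaced by such a pipeline, Theorem 1 would decompose it. ∎

**Corollary 2 :** The types $(2,3)$ and $(3,2)$ define incomparable classes of functions.

**Proof :** By Theorem 1, the ruler of $X^6+X^2$ is computed on long lists in type $(2,3)$, and that of $(X^3+X+1)^2$ in type $(3,2)$. By the remark, the first polynomial has no inner factor of degree 3, and the second has none of degree 2. So neither is computed in the other type. ∎

## 4. OUTPUT LENGTHS AND NUMBER OF EXAMPLES

**Theorem 2 :** Let $n\ge2$ and $\varphi:\mathbb N\to\mathbb N$. Some pipeline of programs with at most $n$ steps maps every $x_k$ to a list of length $\varphi(k)$ iff $\varphi\in\mathcal A_n$.

Since $\lfloor\lfloor a^{1/r}\rfloor^{1/s}\rfloor=\lfloor a^{1/(rs)}\rfloor$, we have $\mathcal A_n=\mathcal A_{n-1}$ for composite $n$. A fourth step thus gives new list functions, but no new length function.

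Represent $P(x_k)$ by the graph $H_k$ made of the tree $x_k$ and the graphs of all the stages. Each reachable terminal is turned into a link to an earlier vertex which denotes its value.

**Lemma 3 :** Let $n\ge1$, and let $P$ be a pipeline of programs with at most $n$ steps, defined on every $x_k$. The following are $\mathcal A_n$ functions of $k$ and their other arguments:

- the integer $\kappa$ of each stage;
- the targets of the terminal links;
- for each $d$, the total cost of a $d$-walk in $H_k$ from a vertex reachable from the root, and its last state of cost at most $i$.

**Proof :** In $x_k$ itself everything is definable. Add one stage. Let $\ell$ be the total cost of the $b$-walk from the previous root. This walk ends at the atom selected by $\pi b^\kappa$, so $\kappa=(\ell-|\pi|)/|b|$. The target of $we^s(x)$ is found by following the $e$-walk from that root up to cost $s|e|$, and then following $w$. A walk starting in $G_\kappa$ is described by Lemma 1 until it reaches a leaf of $G_\kappa$, and by induction afterwards. ∎

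**Proof of Theorem 2 :** The length of a list is the total cost of its cdr-walk, so necessity follows from Lemma 3.

Conversely, represent $a$ by $\bar a$, and obtain $\bar k$ by LEN. Addition is concatenation. The other operations are
$$a\mathbin{\dot-}b=\mathrm{REV}(\mathrm{COUNT}(a+1))[b],\qquad a^2=\mathrm{FILL}_{X^2}(a),$$
$$\lfloor a/D\rfloor=\mathrm{FILL}_{DX}(\mathrm{COUNT}(a+1))[a],\qquad \lfloor a^{1/\delta}\rfloor=\mathrm{FILL}_{X^\delta}(\mathrm{COUNT}(a+1))[a],$$
and $ab=\lfloor((a+b)^2\mathbin{\dot-}(a^2+b^2))/2\rfloor$. With registers we can evaluate any term of $\mathcal A_n$, in any number of variables. ∎

**Theorem 3 :** Consider pipelines defined on every $x_k$, and call two of them equivalent if they agree on every $x_k$.

(a) If all stages have at most one step, equivalence is decidable. There is a computable function $B$ such that two such pipelines of size at most $s$ which agree on $x_0,\dots,x_{B(s)}$ are equivalent.

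(b) If stages may have two steps, equivalence is undecidable and there is no such $B$. This holds even for a suitable fixed number of stages, and for outputs which are always nil or (nil).

The counting argument for (a) is of the kind used for transducers in [3]. Part (b) uses HILBERT's tenth problem as is done for arithmetic straight-line programs in [5]. The pairing through the excess over a square goes back to [12].

**Proof :** (a) By Lemmas 1 and 3 the graph $H_k$ is definable, and their proofs give the formulas effectively.

Call the *shape* of a vertex its name without the block index. In $x_k$, the position in the list serves as index. There are finitely many shapes, since all blocks are copies of fixed graphs. Call an edge *regular* if it stays in a block, joins two $h$-blocks or two $g$-blocks of one stage, or leads to a non-nil vertex within $x_k$. A path has boundedly many other edges.

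A regular edge changes the index by $0$ or $\pm1$, according to the shapes. Along a stretch of regular edges the index is monotone. Hence a stretch with consistent shapes exists iff its two end vertices exist and their indices differ by the sum of these changes.

Two outputs differ iff some reduction $u$ leads in them to different labels among cons, nil and the $A_j$. Cut the two paths of $u$ wherever either takes an irregular edge. This gives boundedly many pairs of stretches. The shapes along each pair form a run of a finite product automaton, which applies letters simultaneously and follows links separately.

By PARIKH's theorem [10], the set of transition counts of the runs between two states of a finite automaton is effectively definable. So the set of $k$ on which the outputs differ is effectively definable. We can test whether it is empty, and otherwise find its least element. For $B(s)$, build this formula for all pairs of size at most $s$, and take the largest least element found.

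(b) By MATIYASEVICH's theorem [8], there are polynomials $U,V\in\mathbb N[a,y_1,\dots,y_r]$ such that the set of $a$ for which $U=V$ has a solution in $\mathbb N^r$ is undecidable.

Put $s=\lfloor\sqrt k\rfloor$ and $t=k-s^2$. The map $k\mapsto(t,s\mathbin{\dot-}t)$ is onto $\mathbb N^2$, since it sends $(i+j)^2+i$ to $(i,j)$. Iterating it gives a map $k\mapsto\vec y(k)$ onto $\mathbb N^r$, with components in $\mathcal A_2$. Evaluate $U$ and $V$ at $(a,\vec y(k))$, and put
$$\varphi(a,k)=1\mathbin{\dot-}\big((U\mathbin{\dot-}V)+(V\mathbin{\dot-}U)\big).$$

By the proof of Theorem 2, one fixed pipeline of programs with at most two steps maps $(\bar a\,.\,x_k)$ to $\overline{\varphi(a,k)}$. Precede it by the 0-step program $\mathrm{cons}(\bar a,x)$. The result is equivalent to the constant nil iff $U=V$ has no solution for this $a$. A computable $B$ would decide this by finitely many evaluations. ∎

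## 5. CONCLUSION

For rulers, the analogy with polynomials suggested in [6] extends exactly to composition: the possible types of pipelines are read off from the decompositions of the polynomial. The relation between growth and number of examples does not extend. Two-step pipelines with bounded outputs already need a non-computable number of initial examples.

We have not determined whether $\mathcal A_n$ is strictly larger than $\mathcal A_{n-1}$ for prime $n\ge3$. The first case asks whether a pipeline of two-step programs can turn every list of length $k$ into one of length $\lfloor k^{1/3}\rfloor$.
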